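\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fam}{\mathcal{K}}
\newcommand{\body}{\mathcal{B}}
\newcommand{\forms}{\mathcal{H}}
\newcommand{\rH}{\rho_{\mathrm H}}

\title{\bfseries On the Loss of Stability Margin in\\ Robust Strictly Positive Real Synthesis}
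\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hurwitz-stable polynomial family may have no common strictly positive real (SPR) numerator of its own degree. We determine, up to absolute constants, how far a compact, convex, centrally symmetric family must be shrunk in the worst case before synthesis succeeds. For real families of degree $n$, and filters with numerator degree $n+k$ and denominator degree $k$, the worst ratio of the stability radius to the synthesis radius has order $\log(2+n/(k+1))$, uniformly in $n$ and $k$. For equal-degree numerators it lies between $\frac1\pi\log n-1.3$ and $1+\frac2\pi\log(2n+1)$. For $k\ge n/2$ it is less than $2$. The lower bound already holds for monic polytopes. For interval polynomial families, the equal-degree ratio is at most $\sqrt2$ in every order.
\end{abstract}

\section{Introduction}\label{sec:intro}

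Convergence proofs in output-error identification and adaptive control often require one fixed filter that makes an uncertain transfer function strictly positive real (SPR)~\cite{DB,ADKKM}. Such a filter also certifies robust stability, and in that role it underlies a convex method for fixed-order controller design~\cite{HSK}. In both uses the designer chooses the order of the filter and needs to know how much uncertainty that order can accommodate.

Anderson et al.~\cite{ADKKM} showed that a rational filter exists for a stable compact convex family when its order is unrestricted. Much of the later work asks whether a polynomial numerator of the same degree $n$ as the family is enough. It is enough for segments~\cite{YWA}. For interval families, Xu et al.~\cite{Xu1} found counterexamples in every order $n\ge10$. They then showed that synthesis is guaranteed exactly for $n\le9$ in the monic case, and for $n\le8$ when the leading coefficient varies~\cite{Xu2}; see also Xin and Pan~\cite{XP}.

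These results do not measure the failure. The order-ten box of~\cite{Xu1} is finely tuned, with relative widths as small as $10^{-300}$, and one might hope that a modest shrinking always restores feasibility. The closest quantitative result known to us is that of Bianchini, Tesi and Vicino~\cite{BTV}: a stable ellipsoid has a rational filter of degree below $2n$. Together with John's ellipsoid theorem, it shows that filters of order $O(n)$ retain a fraction $1/\sqrt n$ of the stability radius of a monic symmetric convex family.

This paper finds the true order of the loss. Let $\Gamma(n,k)$ be the worst ratio of the stability radius to the largest radius served by a filter with $k$ additional zeros and $k$ poles, taken over all compact, convex, centrally symmetric families of degree $n$.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em,itemsep=2pt]
\item \emph{The loss is unbounded (Theorem~\ref{thm:lower}).} Monic polytopes built from interpolation at roots of unity give $\Gamma(n,k)\ge\frac1\pi\log\frac{n}{k+1}-1.3$.
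\item \emph{The loss is never more than logarithmic (Theorem~\ref{thm:upper}).} A matching upper bound gives $\Gamma(n,k)\asymp\log(2+n/(k+1))$. An equal-degree numerator always retains a fraction of order $1/\log n$ of the stability radius, and $k\ge n/2$ always retains more than half. The bounds do not depend on the number of parameters or on the location of the nominal roots.
\item \emph{Interval families lose at most $\sqrt2$ (Theorem~\ref{thm:box}).} In every order, a Hurwitz box acquires an equal-degree numerator when its widths are divided by $\sqrt2$ about their midpoints.
\end{enumerate}

The upper bounds start from an alternation property of an optimal filter. For boxes and $k=0$ this property appears in~\cite[Proposition~2.6]{Xu2}; our proof of the general case follows the classical argument for rational Chebyshev approximation~\cite{Cheney}. The main new step turns alternation into a norm bound for the entrywise absolute value of a Cauchy matrix with orthonormal columns. The logarithm is then the one that occurs in triangular truncation~\cite{KP}. Additional filter order is exploited through Forster's isotropic position~\cite{Forster}.

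Section~\ref{sec:problem} gives the definitions and statements. Section~\ref{sec:lower} constructs the families with large loss, Section~\ref{sec:upper} proves the synthesis theorems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation and Main Results}\label{sec:problem}

Let $a^0$ be a real Hurwitz polynomial of degree $n\ge1$. Let $\body\ne\{0\}$ be a compact convex set of real polynomials of degree at most $n$, with $\body=-\body$. We study the nested families
\begin{equation}\label{eq:family}
 \fam_\rho=a^0+\rho\body\qquad(\rho\ge0).
\end{equation}
We call $\fam_\rho$ \emph{Hurwitz} if each member has degree exactly $n$ and all its roots in $\Ree s<0$. A \emph{common SPR filter of excess $k$} for a Hurwitz family $\fam_\rho$ is a quotient $b/d$ of real Hurwitz polynomials with $\deg b=n+k$ and $\deg d=k$, such that
\begin{equation}\label{eq:target}
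 \Ree\frac{b(\ii\omega)}{d(\ii\omega)\,a(\ii\omega)}>0\qquad(a\in\fam_\rho,\ \omega\in\R).
\end{equation}
Common factors are allowed. The case $k=0$ is the equal-degree problem of~\cite{Xu1}.

As in~\cite{Xu1}, write $a(\ii\omega)=E_a(t)+\ii\omega O_a(t)$ with $t=\omega^2$. With the \emph{multiplier} $c(s)=b(s)d(-s)$, the left side of~\eqref{eq:target} has the sign of
\begin{equation}\label{eq:pairing}
 \Ree\bigl[a(\ii\omega)\overline{c(\ii\omega)}\bigr]=E_a(t)E_c(t)+t\,O_a(t)O_c(t).
\end{equation}
Define the stability radius, the synthesis radius and the worst-case loss by
\begin{align*}
 \rH&=\sup\{\rho:\fam_\rho\text{ is Hurwitz}\},\\
 \rho_k&=\sup\{\rho:\fam_\rho\text{ is Hurwitz and has a common SPR filter of excess }k\},\\
 \Gamma(n,k)&=\sup_{a^0,\,\body}\ \rH/\rho_k .
\end{align*}
We have $0<\rho_k\le\rH<\infty$. Indeed, $b=a^0d$ works for small $\rho$, and no coefficient can change sign within a Hurwitz family. All logarithms are natural.

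\begin{theorem}[Logarithmic loss]\label{thm:lower}
For all $n\ge1$ and $k\ge0$,
\[
 \Gamma(n,k)\ge\frac1\pi\log\frac{n}{k+1}-1.3 .
\]
This remains true when the supremum is restricted to monic polytopic families.
\end{theorem}

\begin{theorem}[Synthesis for symmetric convex families]\label{thm:upper}
There is an absolute constant $\kappa$ such that, for all $n\ge1$ and $k\ge0$,
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item $\Gamma(n,0)\le1+\frac2\pi\log(2n+1)$;
\item $\Gamma(n,k)\le\sqrt{2+2n/(2k+1)}$;
\item $\Gamma(n,k)\le\kappa\log\bigl(2+n/(k+1)\bigr)$.
\end{enumerate}
\end{theorem}

Since $\Gamma\ge1$, the two theorems combine as follows.

\begin{corollary}[Filter order and margin]\label{cor:law}
With absolute implied constants,
\[
 \Gamma(n,k)\asymp\log\Bigl(2+\frac{n}{k+1}\Bigr).
\]
In particular, $\Gamma(n,k_n)$ is bounded as $n\to\infty$ if and only if $\liminf k_n/n>0$.
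\end{corollary}

\begin{theorem}[Interval families]\label{thm:box}
Let $\body=\{\sum_{j=0}^n\delta_js^j:|\delta_j|\le h_j\}$, where the $h_j\ge0$ are not all zero. Then $\rH\le\sqrt2\,\rho_0$.
\end{theorem}

\begin{remark}[Discrete time]
The Cayley substitution is a linear bijection on polynomials of degree at most $n$. Hence the bounds on $\Gamma(n,k)$ also hold for symmetric convex Schur families and discrete-time SPR filters. The substitution preserves neither coefficient boxes nor monicity, so Theorem~\ref{thm:box} and the last sentence of Theorem~\ref{thm:lower} concern continuous time only.
\end{remark}

\section{Families with Logarithmic Loss}\label{sec:lower}

We first construct a polytope of complex polynomials on the unit circle (Lemma~\ref{lem:sawtooth}). We then convert it into a real Hurwitz family with a finite obstruction (Proposition~\ref{prop:obstruction}), and finally lift the degree.

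\subsection{A Polytope Defined at Roots of Unity}

Fix integers $\nu,K\ge1$, put $N=\nu+K$, and let
\[
 \mathcal P=\{f\in\C[z]:\ \deg f\le\nu,\ \ f(y)\in[-1,1]\text{ whenever }y^N=1\}.
\]
Since $N>\nu$, this is a compact symmetric polytope. Let $f=\sum f_jz^j\in\mathcal P$. By discrete Fourier inversion, $f_0\in[-1,1]$ and $f_{N-j}=\overline{f_j}$ for $0<j<N$. We use the section $\mathcal P_0=\{f\in\mathcal P:f_0=0\}$, whose elements satisfy
\begin{equation}\label{eq:selfinv}
 f(z)=z^N\overline{f(z)}\qquad(|z|=1).
\end{equation}
On the circle, such an $f$ can take a nonzero real value only where $z^N=1$. Consequently
\begin{equation}\label{eq:nozero}
 1+\rho f(z)\ne0\qquad(f\in\mathcal P_0,\ |z|=1,\ 0\le\rho<1).
\end{equation}
The real part of $f$ can nevertheless be large.

\begin{lemma}\label{lem:sawtooth}
Suppose $J=\lfloor N/2\rfloor>K$, and let $w=e^{\ii\pi/(2N)}$. Then some $f_*\in\mathcal P_0$ satisfies
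\[
 |\Ree f_*(w)|\ge\frac1\pi\Bigl(\log\frac JK-2\Bigr).
\]
\end{lemma}

\begin{proof}
Set
\[
 f_*(z)=\sum_{j=K}^{J-1}\Bigl(1-\frac jJ\Bigr)\frac{z^j-z^{N-j}}{\pi\ii j}.
\]
Its degree is at most $N-K=\nu$, and $f_*(0)=0$. If $y=e^{\ii\theta}$ and $y^N=1$, then $f_*(y)$ is the value at $\theta$ of a Fej\'er mean of the odd function
\[
 g(\theta)=\frac2\pi\sum_{j\ge K}\frac{\sin j\theta}{j}.
\]
For $0<\theta<\pi$ we have $\sum_{j\ge1}j^{-1}\sin j\theta=(\pi-\theta)/2$. The inequalities of Fej\'er--Jackson and Tur\'an~\cite{Turan} state that every partial sum of this series lies in $[0,\pi-\theta]$. Thus $|g|\le1$. Positivity of the Fej\'er kernel gives $f_*\in\mathcal P_0$.

Put $\varphi=\pi/(2N)$. Since $w^N=\ii$,
\[
 -\Ree f_*(w)=\frac1\pi\sum_{j=K}^{J-1}\Bigl(1-\frac jJ\Bigr)\frac{\cos j\varphi-\sin j\varphi}{j}.
\]
Concavity of $\cos-\sin$ on $[0,\pi/4]$ gives $\cos j\varphi-\sin j\varphi\ge1-2j/N\ge1-j/J$. The sum is therefore at least $\sum_{j=K}^{J-1}(1/j-2/J)\ge\log(J/K)-2$.
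\end{proof}

\subsection{A Real Family with a Finite Obstruction}

\begin{proposition}\label{prop:obstruction}
Suppose that $L=|\Ree f_*(w)|>1$ for some $f_*\in\mathcal P_0$ and $|w|=1$. Let $1/L<\rho<\rho'<1$. Then there are a real polynomial $a^0$ of degree $2\nu$ and a symmetric polytope $\body$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item $\fam_{\rho'}$ is Hurwitz, with positive leading coefficients;
\item if $c$ is real, $\deg c\le2\nu+2K-2$, and~\eqref{eq:pairing} is nonnegative for all $a\in\fam_\rho$ and $t>0$, then $c=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\lambda=f_*(w)$. Since $L>1$, we have $w^N\ne1$. By~\eqref{eq:selfinv}, it follows that $\lambda\notin\R$, and also that $w^N\ne-1$ because $\Ree\lambda\ne0$. The $2N$ \emph{test points} $yw$ and $y\bar w$, where $y^N=1$, are therefore distinct and different from $1$.

\emph{Step 1: The family.}
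The map $z(\tau)=(\tau-\ii)/(\tau+\ii)$ sends $\R$ bijectively onto the unit circle without the point $1$. For a polynomial $p$ with $\deg p\le\nu$ and $p(1)\in\R$, write
\[
 (\tau+\ii)^\nu p(z(\tau))=R_p(\tau)+\ii I_p(\tau),\qquad R_p,I_p\in\R[\tau].
\]
The coefficient of $\tau^\nu$ in $R_p$ is $p(1)$, and $\deg I_p<\nu$. Given $\Omega>0$, define the real polynomial $a_p$ by
\[
 E_{a_p}(t)=(-1)^\nu R_p(t-\Omega),\qquad O_{a_p}(t)=(-1)^{\nu-1}I_p(t-\Omega).
\]
The map $p\mapsto a_p$ is real-linear, and the coefficient of $s^{2\nu}$ in $a_p$ is $p(1)$. Let $a^0$ be the image of the constant $1$, and let $\body=\{a_f:f\in\mathcal P_0\}$.

For $p\in1+\rho'\mathcal P_0$, the polynomials $R_p$ have bounded coefficients and leading coefficient at least $1-\rho'$. We may therefore choose $\Omega$ so that all their real zeros exceed $-\Omega$. We also take $\Omega$ so large that every test point equals $z(\tau)$ for some $\tau>-\Omega$.

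\emph{Step 2: Stability.}
The argument of $(\tau+\ii)^\nu$ decreases strictly from $\nu\pi$ to $0$. Hence $E_{a^0}$ and $O_{a^0}$ have $\nu$ and $\nu-1$ simple zeros, which are positive and strictly interlace. Both polynomials are positive at $t=0$. The Hermite--Biehler theorem~\cite{Holtz} shows that $a^0$ is Hurwitz.

No member of $\fam_{\rho'}$ vanishes at $s=0$, by the choice of $\Omega$. None vanishes at $s=\ii\omega\ne0$, by~\eqref{eq:nozero}. The family is connected and its leading coefficients are positive, so (i) follows from continuity of roots.

\emph{Step 3: The obstruction.}
Let $c$ be as in (ii). With $t=\tau+\Omega$, put
\[
 \psi(z(\tau))=\frac{(-1)^\nu\bigl[E_c(t)-\ii t\,O_c(t)\bigr]}{(\tau+\ii)^{N-1}(\tau-\ii)^{K-1}}.
\]
The numerator has degree at most $N-1$ in $\tau$. Thus $\psi$ is a Laurent polynomial in $z$ with exponents in $[1-K,N-1]$. Direct multiplication gives
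\[
 E_{a_p}E_c+t\,O_{a_p}O_c=(1+\tau^2)^{N-1}\Ree\bigl[p(z)\overline{\psi(z)}\bigr].
\]
For $y^N=1$, the polynomials $\pm f_*(\bar yz)$ and $\pm\overline{f_*(y\bar z)}$ belong to $\mathcal P_0$. Evaluating them at $yw$ and $y\bar w$, respectively, yields
\begin{equation}\label{eq:tests}
 \rho\,\bigl|\Ree[\lambda\overline{\psi(yw)}]\bigr|\le\Ree\psi(yw),\qquad
 \rho\,\bigl|\Ree[\bar\lambda\,\overline{\psi(y\bar w)}]\bigr|\le\Ree\psi(y\bar w).
\end{equation}
Both $\sum_y\psi(yw)$ and $\sum_y\psi(y\bar w)$ equal $N\psi_0$, where $\psi_0$ is the constant coefficient. Adding the $2N$ inequalities gives $\rho L\,|\Ree\psi_0|\le\Ree\psi_0$. Since $\rho L>1$, this forces $\Ree\psi_0=0$.

The right sides in~\eqref{eq:tests} are now nonnegative with sum zero, so all of them vanish. Because $\lambda\notin\R$, it follows that $\psi$ vanishes at all $2N$ test points. But $z^{K-1}\psi$ is a polynomial of degree less than $2N$. Hence $\psi=0$ and $c=0$.
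\end{proof}

\subsection{Degree Lifting and Proof of Theorem~\ref{thm:lower}}

We use the lifting device of~\cite{Xu1}, in the form given in~\cite[Lemma~4.1]{Xu2}. If a compact family of Hurwitz polynomials of degree $m$ has positive leading coefficients, then adding $\eta s^{m+1}$ keeps it Hurwitz for all small $\eta>0$. To see this, note that $\Ree[a(s)/s^m+\eta s]>0$ when $\Ree s\ge0$ and $|s|$ exceeds a bound independent of $a$ and $\eta$. On the remaining half-disk, $|a(s)|$ is bounded away from zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the claimed bound exceeds $1$. Take $\nu=\lfloor(n-1)/2\rfloor$ and $K=k+2$. Then $J\ge n/4$ and $J/K\ge n/(8(k+1))>1$. Since $(2+\log8)/\pi<1.3$, Lemma~\ref{lem:sawtooth} gives
\[
 L\ge\frac1\pi\log\frac n{k+1}-1.3>1 .
\]
Fix $1/L<\rho<\rho'<1$, and take $a^0$ and $\body$ from Proposition~\ref{prop:obstruction}. Here $n-2\nu\in\{1,2\}$. Lifting once or twice produces polynomials $e_j\to0$ such that $a^0+e_j+\rho'\body$ is Hurwitz of degree $n$. Each of these families has a fixed leading coefficient, which can be scaled to one.

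Suppose that every family $a^0+e_j+\rho\body$ had a filter of excess $k$. Scale the corresponding multipliers to unit norm and pass to a convergent subsequence. The limit $c\ne0$ has degree at most $n+2k\le2\nu+2K-2$, and its pairing with $a^0+\rho\body$ is nonnegative. This contradicts Proposition~\ref{prop:obstruction}(ii). So for some $j$ we have $\rH\ge\rho'$ and $\rho_k\le\rho$. Letting $\rho'\uparrow1$ and $\rho\downarrow1/L$ completes the proof.
\end{proof}

\section{All-Order Synthesis After Shrinking}\label{sec:upper}

Throughout this section $\fam_1$ is Hurwitz. Let $B\ge1$ be one of the claimed bounds. It suffices to show that $\fam_\rho$ has a filter of excess $k$ for every $0<\rho<1/B$. Applying this to $\rho'\body$ and letting $\rho'\uparrow\rH$ then gives $\rH\le B\rho_k$.

\subsection{Multipliers on the Projective Frequency Line}

The substitution $\omega=\tan x$ treats all frequencies alike, including $0$ and $\infty$. Let $\forms_m$ be the space of real homogeneous forms of degree $m$ in $(\cos x,\sin x)$, and let $\forms_m^{\C}$ be its complexification. The space $\forms_m$ has dimension $m+1$ and is invariant under shifts of $x$. As spaces of functions, $\forms_m\subset\forms_{m+2}$. For $\deg a\le n$ put
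\[
 \hat a(x)=\cos^n\!x\;a(\ii\tan x)\in\forms_n^{\C},\qquad A=\widehat{a^0}.
\]
For $a\in\fam_1$, the form $\hat a$ has no real zero.

\begin{lemma}[From multipliers to filters]\label{lem:filter}
Let $\rho\le1$ and $C\in\forms_{n+2k}^{\C}$. If $\Ree(\hat a\bar C)>0$ on $\R$ for every $a\in\fam_\rho$, then $\fam_\rho$ has a common SPR filter of excess $k$.
\end{lemma}

\begin{proof}
Since $\overline{\hat a(-x)}=\hat a(x)$, we may replace $C(x)$ by $C(x)+\overline{C(-x)}$. Then $C(x)=\cos^{n+2k}\!x\;c(\ii\tan x)$ with $c$ real. As $C$ has no real zero, $c$ has degree $n+2k$ and no imaginary root. The function $C/A$ is $\pi$-periodic with positive real part. So $\arg C$ has the same increment $n\pi$ as $\arg A$ on $[-\pi/2,\pi/2]$. Therefore $c$ has $n+k$ roots in the left half-plane and $k$ in the right. Factor $c(s)=b(s)d(-s)$ accordingly and use~\eqref{eq:pairing}.
\end{proof}

For $x,\gamma\in\R$ define
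\[
 Q_0(x,\gamma)=\max_{\delta\in\body}\Bigl|\Ree\Bigl[(1-\ii\gamma)\frac{\hat\delta(x)}{A(x)}\Bigr]\Bigr| .
\]
This function is continuous, $\pi$-periodic in $x$, and convex in $\gamma$. The next lemma is the usual separation step for convex uncertainty; compare~\cite{ADKKM,RM}.

\begin{lemma}\label{lem:selection}
There is a continuous $\pi$-periodic function $\gamma_*$ with $Q_0(x,\gamma_*(x))<1$ for all $x$.
\end{lemma}

\begin{proof}
Fix $x$. The compact convex symmetric set $\{\hat\delta(x)/A(x):\delta\in\body\}$ omits $\pm1$. Some real-linear functional therefore equals $1$ at the point $1$ and has absolute value less than $1$ on this set. It has the form $\zeta\mapsto\Ree[(1-\ii\gamma)\zeta]$, so $Q_0(x,\gamma)<1$. The same $\gamma$ works near $x$. By convexity, a partition of unity on $\R/\pi\Z$ joins these local choices.
\end{proof}

Fix $\gamma_*$, and take any $\epsilon\in(0,1)$ so small that
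\begin{equation}\label{eq:eps}
 Q_0(x,\gamma_*(x))+\sqrt\epsilon\,|\gamma_*(x)|<1\qquad(x\in\R).
\end{equation}
Put $Q(x,\gamma)=Q_0(x,\gamma)+\epsilon|\gamma|$, so that $Q(x,\gamma_*(x))<1$. The added term will ensure that an optimal multiplier exists.

For a complex form $C$, write $C\bar A=W_C+\ii V_C$ with real forms $W_C,V_C$. Call $C\in\forms_{n+2k}^{\C}$ \emph{admissible} if $W_C>0$ on $\R$. For example, $A$ is admissible. For admissible $C$ put $\gamma_C=V_C/W_C$. Then
\begin{equation}\label{eq:QW}
 Q(x,\gamma_C(x))\,W_C(x)=\max_{\delta\in\body}\bigl|\Ree[\hat\delta(x)\overline{C(x)}]\bigr|+\epsilon|V_C(x)| .
\end{equation}
Define
\[
 \Phi(C)=\max_xQ(x,\gamma_C(x)),\qquad \mu=\inf\{\Phi(C):C\text{ admissible}\}.
\]
By~\eqref{eq:QW} and Lemma~\ref{lem:filter}, $\fam_\rho$ has a filter whenever $\rho\le1$ and $\rho\mu<1$. It remains to prove $\mu\le B$, and for this we may assume $\mu>1$.

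\subsection{Alternation of an Optimal Multiplier}

\begin{proposition}\label{prop:alternation}
Suppose $\mu>1$. There are an integer $m\le n+2k$ with $m\equiv n\pmod2$ and an admissible $C\in\forms_m^{\C}$ with $\Phi(C)=\mu$, for which the following holds. Put
\begin{equation}\label{eq:M}
 r=n+m,\qquad M=r+2k+2\le2n+4k+2 .
\end{equation}
There are points $w_1<z_1<w_2<\dots<w_M<z_M<w_1+\pi$ such that
\[
 Q(w_j,\gamma_C(w_j))=\mu,\qquad \gamma_C(z_j)=\gamma_*(z_j)\qquad(1\le j\le M).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: A minimizer with coprime parts.}
A minimizing sequence, scaled to unit norm, has a limit point $C_\infty\ne0$. It satisfies
\begin{equation}\label{eq:weak}
 |\Ree(\hat\delta\,\overline{C_\infty})|+\epsilon|V_{C_\infty}|\le\mu W_{C_\infty}\qquad(\delta\in\body).
\end{equation}
Let $g$ be a greatest common divisor of $\Ree C_\infty$ and $\Imm C_\infty$, regarded as real homogeneous polynomials of degree $n+2k$. Write $C_\infty=gC$ with $C=C_1+\ii C_2\in\forms_m^{\C}$. The real forms $C_1,C_2$ are coprime, so $C$ has no real zero.

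By~\eqref{eq:weak}, $\epsilon|V_C|\le\mu|W_C|$ away from the zeros of $g$, and hence everywhere. Since $W_C+\ii V_C=C\bar A$ never vanishes, neither does $W_C$. After changing the signs of $g$ and $C$ if necessary, $W_C>0$. In particular its degree $n+m$ is even, so $C\in\forms_{n+2k}^{\C}$ and $C$ is admissible. Also $g\ge0$, because $gW_C=W_{C_\infty}\ge0$. Dividing~\eqref{eq:weak} by $g$ gives $\Phi(C)=\mu$.

\emph{Step 2: The available variations.}
For $F=F_1+\ii F_2\in\forms_{n+2k}^{\C}$ we have
\[
 \Imm(F\bar C)=F_2C_1-F_1C_2\in\forms_{M-2}.
\]
By coprimality, the kernel of this real-linear map is $C\cdot\forms_{n+2k-m}$. Its image has dimension $2(n+2k+1)-(n+2k-m+1)=M-1$, so the map is onto $\forms_{M-2}$. For small real $\eta$, the form $C+\eta F$ is admissible and
\begin{equation}\label{eq:variation}
 \gamma_{C+\eta F}-\gamma_C=\frac{\eta\,|A|^2\Imm(F\bar C)}{W_C\,W_{C+\eta F}} .
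\end{equation}

\emph{Step 3: Counting alternations.}
Let $Z\subset\R/\pi\Z$ be the set where $Q(x,\gamma_C(x))=\mu$. Since $\mu>1$, the function $\gamma_*-\gamma_C$ has no zero on $Z$. Its sign splits $Z$ into two disjoint compact sets. Let $2\ell$ be the number of changes of this sign as $Z$ is traversed once around the circle. This number is finite.

Suppose $2\ell\le M-2$. Choose a point $\theta_i\notin Z$ in each gap where the sign changes. With the appropriate overall sign, the form
\[
 R(x)=\pm\prod_{i=1}^{2\ell}\sin(x-\theta_i)\in\forms_{2\ell}\subset\forms_{M-2}
\]
satisfies $R\cdot(\gamma_*-\gamma_C)>0$ on $Z$, and so on a compact neighborhood $Y$ of $Z$. Choose $F$ with $\Imm(F\bar C)=R$. For small $\eta>0$, equation~\eqref{eq:variation} places $\gamma_{C+\eta F}$ strictly between $\gamma_C$ and $\gamma_*$ on $Y$. Convexity gives $Q(x,\gamma_{C+\eta F}(x))<\mu$ there. The same inequality holds on the closure of the complement of $Y$, by continuity. This contradicts minimality.

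As $M$ is even, $2\ell\ge M$. Choose $M$ points $w_j\in Z$ at which the sign alternates cyclically. The intermediate value theorem supplies the points $z_j$.
\end{proof}

\subsection{A Weighted Interpolation Inequality}

We have no control over the points in Proposition~\ref{prop:alternation} or over the weight $W_C$. The following estimate is independent of both.

\begin{proposition}\label{prop:sampling}
Let $r,k\ge0$ and $M=r+2k+2$, and let $w_1<z_1<\dots<z_{M-1}<w_M$ be real. Let $W,T_1,\dots,T_M$ be real polynomials of degree at most $r$, with $W>0$ at all these points. Suppose that
\begin{equation}\label{eq:samples}
 |T_j(z_l)|\le W(z_l)\quad\text{for all }j,l,\qquad |T_j(w_j)|\ge\mu W(w_j)\quad\text{for all }j .
\end{equation}
Then, with an absolute constant $\kappa_1$,
\[
 \text{(i) }\ \mu\le1+\frac2\pi\log(M-1),\qquad
 \text{(ii) }\ \mu\le\sqrt{\frac M{2k+1}},\qquad
 \text{(iii) }\ \mu\le\kappa_1\Bigl(2+\log\frac{2M-1}{k+1}\Bigr).
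\]
\end{proposition}

The proof uses four published facts. Here $\|\cdot\|_p$ is the Schatten norm, $\|\cdot\|$ is the operator norm, and $\circ$ is the entrywise product.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=2pt]
\item \emph{The Chebyshev Lebesgue constant}~\cite[Section~1.3]{Rivlin}. For integers $L\ge1$,
\[
 \frac1L\sum_{i=1}^L\cot\frac{(2i-1)\pi}{4L}\le1+\frac2\pi\log L .
\]
\item \emph{Forster's theorem}~\cite{Forster}. Let $u_1,\dots,u_L\in\R^h$ with $L\ge h$, and suppose that any $h$ of them are linearly independent. Then there is an invertible matrix $\Lambda$ such that the unit vectors $e_i=\Lambda u_i/|\Lambda u_i|$ satisfy $\sum_ie_ie_i^{\mathsf T}=(L/h)I$.
\item \emph{Macaev's theorem}~\cite[Chapter~III]{GK}. Let $S_{ij}=\sgn(i-j)$, $1<p\le2$ and $q=p/(p-1)$. Then $\|S\circ X\|_p\le\kappa_0q\|X\|_p$ for every square matrix $X$, with an absolute constant $\kappa_0$.
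\item \emph{The Lieb--Thirring inequality}~\cite{Araki}. If $X,Y$ are positive semidefinite and $p\ge1$, then $\tr(YXY)^p\le\tr(Y^pX^pY^p)$.
\end{enumerate}

\begin{proof}
\emph{Step 1: Interpolation as an isometry.}
Put $P_w(x)=\prod_j(x-w_j)$ and $P_z(x)=\prod_l(x-z_l)$. By interlacing, the numbers
\[
 \alpha_j=\frac{P_z(w_j)}{P_w'(w_j)},\qquad\beta_l=-\frac{P_w(z_l)}{P_z'(z_l)}
\]
are positive. Consider the $M\times(M-1)$ matrix
\[
 U_{jl}=\frac{\sqrt{\alpha_j\beta_l}}{w_j-z_l},
\]
which is familiar from the arrowhead eigenvalue problem~\cite{GE}. The function $P_z/P_w=\sum_j\alpha_j/(x-w_j)$ vanishes at each $z_l$, so distinct columns of $U$ are orthogonal by partial fractions. Its derivative at $z_l$ gives $\sum_j\alpha_j/(w_j-z_l)^2=1/\beta_l$. Hence $U^{\mathsf T}U=I$.

For a real polynomial $F$ of degree at most $M-2$, set
\[
 \xi_j(F)=\frac{\sqrt{\alpha_j}\,F(w_j)}{P_z(w_j)},\qquad
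 \eta_l(F)=\frac{F(z_l)}{\sqrt{\beta_l}\,P_z'(z_l)} .
\]
Lagrange interpolation at the points $z_l$ gives
\begin{equation}\label{eq:isometry}
 \xi(F)=U\eta(F),\qquad\text{and so}\qquad|\xi(F)|=|\eta(F)| .
\end{equation}

\emph{Step 2: Using the $2k$ spare degrees.}
Let $v(x)$ be any vector of real polynomials of degree at most $2k$ with no common real zero. Put
\[
 G(x,y)=\frac{\langle v(x),v(y)\rangle}{|v(x)|\,|v(y)|},\qquad
 \xi_j=|\xi_j(W)|\,|v(w_j)|,\qquad\eta_l=|\eta_l(W)|\,|v(z_l)| .
\]
Applying~\eqref{eq:isometry} to each component of $Wv$ and adding squares shows that the positive vectors $\xi$ and $\eta$ have equal length. Next apply~\eqref{eq:isometry} to
\[
 F(x)=T_j(x)\,\langle v(w_j),v(x)\rangle/|v(w_j)| .
\]
By~\eqref{eq:samples}, its $j$th row gives $\mu\xi_j\le\sum_l|U_{jl}|\,|G(w_j,z_l)|\,\eta_l$. Divide $\xi$ and $\eta$ by their common length, multiply by $\xi_j$, and sum over $j$. We obtain
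\begin{equation}\label{eq:master}
 \mu\le\sum_{j,l}\xi_j\,|U_{jl}|\,|G(w_j,z_l)|\,\eta_l,\qquad|\xi|=|\eta|=1 .
\end{equation}
The three bounds come from three choices of $v$.

\emph{Step 3: Proof of (i).}
Take $v=1$ and put $L=M-1$. Then $|U_{jl}|=\chi(j-l)U_{jl}$, where $\chi(h)=1$ for $1\le h\le L$ and $\chi(h)=-1$ for $1-L\le h\le0$. Since $\chi(h-L)=-\chi(h)$ for $1\le h\le L$, discrete Fourier inversion gives
\[
 \chi(h)=\sum_{i=1}^Lc_ie^{2\ii h\theta_i},\qquad
 \theta_i=\frac{(2i-1)\pi}{2L},\qquad
 |c_i|=\frac1L\Bigl|\sum_{h=1}^Le^{-2\ii h\theta_i}\Bigr|=\frac1{L\sin\theta_i}.
\]
Each matrix $(e^{2\ii(j-l)\theta_i}U_{jl})$ has norm one, so~\eqref{eq:master} gives $\mu\le\sum_i|c_i|$. Now $1/\sin\theta=\cot(\theta/2)-\cot\theta$ and $\sum_i\cot\theta_i=0$. Thus (i) follows from (F1).

\emph{Step 4: Proof of (ii).}
Apply (F2) to the $M$ Vandermonde vectors $(1,w_j,\dots,w_j^{2k})^{\mathsf T}$, and take $v(x)=\Lambda(1,x,\dots,x^{2k})^{\mathsf T}$. Then $\sum_jG(w_j,y)^2=M/(2k+1)$ for every real $y$. The rows of $U$ have length at most one. By the Cauchy--Schwarz inequality in~\eqref{eq:master},
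\[
 \mu^2\le\Bigl(\sum_{j,l}\xi_j^2U_{jl}^2\Bigr)\Bigl(\sum_{j,l}\eta_l^2\,G(w_j,z_l)^2\Bigr)\le\frac M{2k+1}.
\]

\emph{Step 5: Proof of (iii).}
Apply (F2) to the vectors $(1,x,\dots,x^k)^{\mathsf T}$ at all $2M-1$ points. Put $u(x)=\Lambda(1,x,\dots,x^k)^{\mathsf T}$ and take $v=u\otimes u$. Regard $G$ as a matrix indexed by these points in increasing order. It is positive semidefinite, has unit diagonal and nonnegative entries, and each of its rows sums to
\[
 \sigma=\frac{2M-1}{k+1}\ge1 .
\]
Hence $\|G\|\le\sigma$.

Let $D$ be the diagonal matrix with entry $\xi_j^2/2$ at $w_j$ and $\eta_l^2/2$ at $z_l$, so that $\tr D=1$. We have $|U_{jl}|=\sgn(w_j-z_l)U_{jl}$ and $\|U\|=1$. By~\eqref{eq:master} and duality of the trace and operator norms,
\[
 \mu\le2\,\|D^{1/2}(S\circ G)D^{1/2}\|_1 .
\]
Let $q=2+\log\sigma$, $p=q/(q-1)$ and $X=D^{1/(2p)}GD^{1/(2p)}$. Then
\[
 D^{1/2}(S\circ G)D^{1/2}=D^{1/(2q)}(S\circ X)D^{1/(2q)},\qquad\|D^{1/(2q)}\|_{2q}=1 .
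\]
H\"older's inequality and (F3) give $\mu\le2\kappa_0q\|X\|_p$. By (F4),
\[
 \|X\|_p^p\le\tr(DG^p)\le\sigma^{p-1}\tr(DG)=\sigma^{p-1}.
\]
Thus $\|X\|_p\le\sigma^{1/q}\le e$, and (iii) holds with $\kappa_1=2e\kappa_0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:box}}

In both proofs we assume $\mu>1$ and take $C,r,M,w_j,z_j$ from Proposition~\ref{prop:alternation}. Write $W=W_C$ and $V=V_C$. Both belong to $\forms_r$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:QW}, for each $j$ we can choose $\delta_j\in\body$ and a sign so that
\[
 T_j=\Ree(\hat\delta_j\bar C)\pm\epsilon V\in\forms_r
\]
satisfies $|T_j(w_j)|=\mu W(w_j)$. At each $z_l$ we have $\gamma_C=\gamma_*$, so~\eqref{eq:eps} and~\eqref{eq:QW} give $|T_j(z_l)|<W(z_l)$.

Shift $x$ so that $z_M=\pi/2$. The other $2M-1$ points then lie in $(-\pi/2,\pi/2)$. After division by $\cos^rx$, the forms $W$ and $T_j$ become polynomials of degree at most $r$ in $\tan x$, and they satisfy~\eqref{eq:samples}. By~\eqref{eq:M}, $M-1\le2n+1$ when $k=0$, and in general
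\[
 \frac M{2k+1}\le2+\frac{2n}{2k+1},\qquad\frac{2M-1}{k+1}\le4\Bigl(2+\frac n{k+1}\Bigr).
\]
The three bounds of Proposition~\ref{prop:sampling} now give the three assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Take $k=0$ and put
\[
 \Delta_1=\sum_{j\text{ even}}h_j\cos^{n-j}\!x\,\sin^j\!x,\qquad
 \Delta_2=\ii\sum_{j\text{ odd}}h_j\cos^{n-j}\!x\,\sin^j\!x .
\]
At a given $x$, the nonzero terms within each sum have one sign. The values $\hat\delta(x)$ therefore fill the rectangle with corners $\pm\Delta_1(x)\pm\Delta_2(x)$. With $T_i=\Ree(\Delta_i\bar C)\in\forms_r$, the right side of~\eqref{eq:QW} equals $|T_1|+|T_2|+\epsilon|V|$. Consider
\[
 \Psi=T_1^2+T_2^2+\epsilon V^2-W^2\in\forms_{2r}.
\]
At each $z_j$, inequality~\eqref{eq:eps} gives $|T_1|+|T_2|+\sqrt\epsilon\,|V|<W$, so $\Psi(z_j)<0$. At each $w_j$, the Cauchy--Schwarz inequality gives
\[
 \mu^2W^2\le(2+\epsilon)\bigl(T_1^2+T_2^2+\epsilon V^2\bigr).
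\]
If $\mu^2>2+\epsilon$, then $\Psi(w_j)>0$ for every $j$. The nonzero form $\Psi$ would then have at least $2M>2r$ zeros modulo $\pi$, which is impossible. Hence $\mu\le\sqrt{2+\epsilon}$, and $\fam_\rho$ has an equal-degree numerator for every $\rho<1/\sqrt{2+\epsilon}$. Since $\epsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For compact, convex, centrally symmetric families, the obstruction to equal-degree SPR synthesis costs a factor of order $\log n$ in the worst case. Filters of excess $k$ reduce this to order $\log(2+n/(k+1))$, so a fixed fraction of the stability radius is guaranteed exactly when the excess is at least proportional to $n$. For interval families, including the counterexamples of~\cite{Xu1,Xu2,XP}, the cost is at most $\sqrt2$ with no increase in order.

We have not determined the best constants. Our bounds on $\Gamma(n,0)/\log n$ tend to $1/\pi$ and $2/\pi$. For interval families, we do not know whether $\sqrt2$ can be lowered.

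\end{document}
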